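# Exact sampling from infinitely wide networks by bias correction

Claude

*Autonomous unpublished manuscript*

## Abstract

The mean-field Langevin algorithm minimizes an entropy-regularized functional of a probability measure, such as the risk of an infinitely wide two-layer network. It uses finitely many particles and is therefore biased: for general functionals, its known cost at accuracy $\varepsilon$ is polynomial in $1/\varepsilon$. We remove this bias completely, by treating the empirical measure as noisy data and applying a bias correction that resembles Hyvärinen's half-denoising. For every convex functional with seven bounded derivatives, we draw a sample whose law is *exactly* the minimizer. The expected number of calls to an ordinary Gibbs sampler is polynomial in the inverse temperature. The method extends to nondegenerate equilibria of nonconvex problems, given a rough initial sampler. As a consequence, a neuron of the population-optimal network can be drawn exactly from a finite expected number of training examples. We also show that the running time has to be random, and that for losses whose derivative is merely Lipschitz, the optimal expected cost is $1/\varepsilon$ up to logarithms.

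## 1 Introduction

Noisy gradient training of a wide two-layer network is commonly modelled as minimizing an entropy-regularized functional of the distribution of one neuron (Mei et al., 2018; Nitanda et al., 2022; Chizat, 2022). The minimizer $\pi$ is a Gibbs distribution whose energy depends on $\pi$ itself. The mean-field Langevin algorithm breaks this circle by substituting the empirical measure of some particles for $\pi$. That measure is a noisy version of the true one, and the noise biases the samples.

The usual remedy is to take more particles. For a general convex functional, Kook et al. (2024) reach total variation error $\varepsilon$ with order $\varepsilon^{-2}$ particles. Under stronger assumptions, order $\varepsilon^{-1}$ suffices (Lacker, 2022; Arnese and Lacker, 2026). A Gaussian example shows that the particle system can do no better (Kook et al., 2024). These results leave a basic problem open: for a general functional, must the cost grow at all as $\varepsilon\to0$, and if so, how fast?

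Hyvärinen (2024) met a similar bias in generative modelling, where only the score of noisy data is available. He showed that the leading bias disappears when exactly half of the usual denoising step is taken.

Here, we use a similar first-order correction on the space of measures. It reduces the bias enough that the remainder can be removed by randomization at finite expected cost. A recursion then solves the self-consistency equation without error. The resulting sampler is exact for smooth convex functionals at every temperature, and needs neither pairwise structure nor weak interaction. For networks whose loss has only a Lipschitz derivative, we give upper and lower bounds that match in $\varepsilon$ up to logarithms.

## 2 Background

### 2.1 Half-denoising

Let $\tilde x$ be $x$ plus Gaussian noise of variance $\sigma^2$, with density $\tilde p$. The Tweedie–Miyasawa denoiser adds $\sigma^2\nabla\log\tilde p(\tilde x)$ to $\tilde x$. Half of this step restores the *distribution* of $x$ to first order in $\sigma^2$. Formally, a Taylor expansion and integration by parts give

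$$\mathbb E f\Big(\tilde x+\tfrac{\sigma^2}{2}\nabla\log\tilde p(\tilde x)\Big)\approx\mathbb E\Big[f(\tilde x)-\tfrac{\sigma^2}{2}\operatorname{tr}\nabla^2 f(\tilde x)\Big]\approx\mathbb E f(x).\tag{1}$$

Our correction resembles the middle form, which contains no score and depends on the noise only through its covariance.

### 2.2 Derivatives of functionals

We work on a standard Borel space $\mathcal X$. For a signed measure, write $\|\sigma\|=|\sigma|(\mathcal X)$, so that the total variation distance is $\frac12\|\mu-\nu\|$.

A functional $\Phi=\Phi_0$ of probability measures has *$r$ derivatives bounded by $M$* if there are measurable functions $\Phi_j(\mu;y_1,\dots,y_j)$, $1\le j\le r$, with $|\Phi_j|\le M$ and

$$\Phi_j(\nu;\mathbf y)-\Phi_j(\mu;\mathbf y)=\int_0^1\!\!\int\Phi_{j+1}\big(\mu+t(\nu-\mu);\mathbf y,y'\big)\,(\nu-\mu)(dy')\,dt\quad(0\le j<r).\tag{2}$$

These are the usual linear functional derivatives. We write $\Phi_j(\mu)[\sigma_1,\dots,\sigma_j]$ for the integral of $\Phi_j$ against $\sigma_1\otimes\dots\otimes\sigma_j$.

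### 2.3 Mean-field equilibria

Fix a reference distribution $\pi_0$, an inverse temperature $\beta\ge1$, and a *field* $\Psi(\mu;x)\in[-1,1]$. The field is *smooth* if it has six derivatives in $\mu$ bounded by 1, jointly measurable in $x$. Larger bounds can be absorbed into $\beta$. The proximal Gibbs distribution of $\mu$ is

$$G_\mu=e^{\lambda_\mu}\pi_0,\qquad\lambda_\mu(x)=-\beta\Psi(\mu;x)-\log Z_\mu ,$$

where $Z_\mu$ normalizes. An *equilibrium* is a solution of $\pi=G_\pi$.

If $F$ is convex and $\Psi=F_1$, the equilibrium is the minimizer of

$$J(\mu)=\beta F(\mu)+\mathrm{KL}(\mu\|\pi_0).\tag{3}$$

The main example is a network with neuron outputs $h_z(x)\in[-1,1]$ and convex losses $\ell_z$:

$$F(\mu)=\mathbb E_{z\sim\mathcal D}\,\ell_z\Big(\int h_z\,d\mu\Big).\tag{4}$$

Its field is smooth if $|\ell_z^{(j)}|\le1$ on $[-1,1]$ for $1\le j\le7$. After scaling, this includes the logistic loss and the square loss with bounded labels. No regularity in $x$ is required.

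Put $P_\mu f=f-\int f\,d\mu$ and $T_\mu f=\int\Psi_1(\mu;\cdot,y)f(y)\,\mu(dy)$, and let $K_\mu=P_\mu T_\mu P_\mu$. An equilibrium is *$\kappa$-regular*, where $\kappa\ge1$, if $I+\beta K_\pi$ has an inverse of norm at most $\kappa$ on $L^2(\pi)$. This is the nondegeneracy condition of the implicit function theorem.

Algorithms access the problem in two ways.

- A *Gibbs call* draws from $G_\mu$ for a finitely supported $\mu$, at unit cost. This is an ordinary sampling problem with a known energy.
- An *evaluation* returns $\Psi_j(\mu;x)[\sigma_1,\dots,\sigma_j]$ for finitely supported arguments. Its cost is their total number of atoms.

Real arithmetic, fixed scalar functions and uniform random numbers also have unit cost. The letters $c,C$ denote positive absolute constants.

## 3 Noise-corrected mean-field sampler

### 3.1 Proposed algorithm

Let $u,y_1,y_2,\dots$ be independent draws from $\mu$, and let $\mu_n$ be the empirical measure of $y_1,\dots,y_n$. The noise $\mu_n-\mu$ has $1/n$ times the covariance of $\delta_u-\mu$. The analogue of (1) is therefore $\Phi(\mu_n)-H^u(\mu_n)/n$, where

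$$H^u(\nu)=\tfrac12\Phi_2(\nu)[\delta_u-\nu,\delta_u-\nu].$$

To remove the remaining bias, define

$$\Delta_n\Phi=\Phi(\mu_{n+1})-\Phi(\mu_n)-\Phi_1(\mu_{n+1})[\mu_{n+1}-\mu_n],\qquad
\xi_n=\Delta_n\Phi+\frac{H^{y_{n+1}}(\mu_n)}{n(n+1)}-\frac{\Delta_nH^u}{n+1}.$$

Fix an integer $m\ge1$. Independently draw $N\ge m$ with probabilities $p_n=\frac{2m(m+1)}{n(n+1)(n+2)}$, and return

$$\widehat\Phi=\Phi(\mu_m)-\frac{H^u(\mu_m)}{m}+\frac{\xi_N}{p_N}.\tag{5}$$

The sampler is built from this estimator in four stages. Appendices B and C specify the components.

1. From a rough sampler, construct a proposal $q$ for which $w=d\pi/dq-1$ is uniformly small.
2. Use an approximate Newton step to rewrite $\pi=G_\pi$ as
$$w=s+Aw+(I+R)P_q\,\mathcal N(w).\tag{6}$$
Here $s$ is a small function, $A$ is a small integral operator with kernel $a$, $R$ has kernel $r$, and $\mathcal N$ is of second order.
3. Estimate $w(x)$ recursively. With probability $127/128$, return $W(x)=\hat s(x)$. Otherwise draw $y,y'\sim q$ and return
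$$W(x)=\hat s(x)+128\Big[\hat a(x,y)W(y)+\widehat{\mathcal N}(x)-\widehat{\mathcal N}(y')+\hat r(x,y)\big(\widehat{\mathcal N}(y)-\widehat{\mathcal N}(y')\big)\Big].\tag{7}$$
Hats denote bounded unbiased estimators, and $\widehat{\mathcal N}$ makes further calls to $W$.
4. Draw $x\sim q$ and accept it with probability $(1+W(x))/2$. Repeat until acceptance.

### 3.2 Theoretical analysis

#### 3.2.1 Heuristic argument

Suppose we subtracted a fraction $\gamma$ of the full denoising correction $2H^u/n$. The bias would be proportional to $(1-2\gamma)/n$ at leading order, so consecutive means would differ by order $n^{-2}$. A bounded estimator of the form (5) must visit level $n$ with probability at least proportional to this difference. With no denoising or with full denoising, its expected cost is then of order $\sum n\cdot n^{-2}=\infty$. At $\gamma=1/2$ the differences are of order $n^{-3}$, and the cost is finite.

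A finite mean is essential because the samples used inside $\widehat{\mathcal N}$ require recursive calls. The calls form a branching process, which must die out. The correction makes the mean number of children finite, and the Newton step lets us push it below one at any $\beta$.

#### 3.2.2 Rigorous analysis

The first theorem concerns the estimator (5). All proofs are in the appendices.

**Theorem 1.** *If $\Phi$ has four derivatives bounded by $M$, then*

$$\mathbb E\widehat\Phi=\Phi(\mu),\qquad|\widehat\Phi-\Phi(\mu_m)|\le31M/m\quad\text{surely}.$$

*The estimator uses $2m+2$ samples on average and a bounded number of evaluations.*

Our benchmark is an oracle that knows $\Psi(\pi;\cdot)$ and samples from the corresponding Gibbs distribution. The main theorem reproduces its output exactly, without assuming convexity.

**Theorem 2.** *Let $\pi$ be a $\kappa$-regular equilibrium of a smooth field. Suppose we are given $\kappa$ and can draw, at unit cost, from a distribution $\nu$ with $\|\nu-\pi\|\le c/(\beta^5\kappa)$. Then the proposed algorithm stops almost surely, its output has law exactly $\pi$, and its expected cost is at most $C(\beta\kappa)^C$.*

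### 3.3 Special case: convex functionals and networks

A field is *monotone* if $\int[\Psi(\mu;\cdot)-\Psi(\nu;\cdot)]\,d(\mu-\nu)\ge0$ for all $\mu,\nu$. Derivatives of convex functionals are monotone. For such fields we can construct the rough sampler ourselves.

**Corollary 1.** *A smooth monotone field has a unique equilibrium, which can be sampled exactly at expected cost $C\beta^C$. In particular, this holds for the minimizer of (3) whenever $F$ is convex with seven derivatives bounded by 1.*

In learning, $\mathcal D$ is unknown, and the training set is a second source of noise. The same correction removes it.

**Corollary 2.** *Consider a network (4) with $|\ell_z^{(j)}|\le1$ for $1\le j\le7$, where $\mathcal D$ is available only through independent examples. One can draw a neuron whose law is exactly the population minimizer $\pi$. The expected cost and the expected number of examples are at most $C\beta^C$. All Gibbs calls and evaluations involve finite weighted training sets only.*

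The law here includes the randomness of the examples. Averaging $n$ independent runs gives a network of width $n$ whose prediction at any input has mean exactly $\int h_z\,d\pi$ and variance at most $1/n$.

**Implementing the Gibbs calls.** Each call involves at most $C\beta^C$ atoms. Rejection from $\pi_0$ implements it exactly with at most $e^{2\beta}$ proposals on average, in any dimension. This gives a fully explicit exact algorithm, for instance when $\pi_0$ is Gaussian.

An approximate sampler can also be used. Let $T$ bound the expected cost of the exact algorithm. Run each Gibbs call to error $\varepsilon/(2T)$, and abort at cost $2T/\varepsilon$. The run can be coupled to the exact one except with probability $\varepsilon/2$. By Markov's inequality the total error is at most $\varepsilon$, and the expected cost is at most $2T$. When $\pi_0$ is Gaussian and the $G_\mu$ are uniformly log-smooth and satisfy a uniform log-Sobolev inequality, the proximal sampler (Chen et al., 2022) implements each call in time polylogarithmic in $1/\varepsilon$.

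## 4 Limits of noise correction

The running time above is random, and the loss has to be smooth. We now show that neither feature can simply be dropped. The lower bounds hold in the model of Section 2.3, where $\pi_0$ is seen only through Gibbs calls, and for all sufficiently small $\varepsilon$.

**Theorem 3.** *There is a network satisfying Corollary 1, with $\beta=1$, for which the following holds. Any algorithm that always makes at most $n$ Gibbs calls, and has total variation error at most $\varepsilon$ for every $\pi_0$, needs $n\ge c\,\varepsilon^{-1/4}$.*

So on this class, a fixed budget must be polynomial in $1/\varepsilon$, while a random budget of constant mean gives zero error.

Analyses of mean-field networks usually assume only that the loss has a bounded Lipschitz derivative. In that class, the optimal dependence on accuracy is as follows.

**Theorem 4.** *Consider networks (4) with $|\ell_z'|\le1$ and $\ell_z'$ 1-Lipschitz on $[-1,1]$. Error $\varepsilon$ is achievable at expected cost $C\beta^C\varepsilon^{-1}\log^C(1/\varepsilon)$. Every algorithm achieving it on the whole class needs $c/\varepsilon$ Gibbs calls in expectation on some instance with $\beta=1$.*

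## 5 Related methods and future directions

The closest work on the problem is that of Kook et al. (2024). Their assumptions and ours are not nested: we need a bounded field and more derivatives in the measure, while they need regularity in $x$. Tankala et al. (2025) avoid propagation of chaos by using virtual particles, at a cost polynomial in $1/\varepsilon$. Chassagneux et al. (2022) expand the particle bias in powers of $1/n$, which allows extrapolation of expectations. Lemma 1(a) below is the first-order bound of that theory. Awadelkarim et al. (2024) construct unbiased estimates of stationary expectations, which do not themselves give samples. Particle bias correction is also the subject of the recent preprint arXiv:2612.13331, with which we do not attempt a detailed comparison.

Half-denoising is due to Hyvärinen (2024) and was analyzed further by Beyler and Bach (2025). In the form (1), it is related to jackknife bias correction (Quenouille, 1956). Randomized telescoping follows Rhee and Glynn (2015). For a function of a single coin, results like Theorem 1 belong to the theory of Bernoulli factories (Keane and O'Brien, 1994; Nacu and Peres, 2005). In particular, Holtz et al. (2011) use corrected Bernstein polynomials for smooth functions. Theorem 1 treats functionals of arbitrary measures.

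Dughmi et al. (2017) sample Gibbs distributions exactly from noisy energies. Using the *mean* of a crude estimate as a deterministic reference is an idea we take from them. Chen et al. (2026) obtain high-accuracy samplers from stochastic gradients. Both works are given unbiased information about the energy, whereas here that information depends on the unknown target. Branching representations of nonlinear equations are classical (see Henry-Labordère et al., 2019). Our rough sampler is entropic fictitious play (Chen et al., 2023), analyzed with a Lyapunov function of Hofbauer and Sandholm (2009). The lazy rejection in Theorem 4 is the series method of Devroye (1986).

Several questions remain. Our polynomial in $\beta$ has large degree and constants, and we make no claim of practical speed. We have not determined the optimal cost for smoothness between that of Theorem 4 and that of Corollary 1. Exact sampling with unbounded fields is also left open.

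## 6 Conclusion

Finite-particle bias can be avoided altogether in smooth mean-field problems. Correcting for the noise in the empirical measure gives bounded unbiased estimates at finite expected cost. A subcritical recursion turns them into exact samples, even when the functional is a population risk known only through examples. Without sufficient smoothness, or with a fixed budget, a polynomial dependence on accuracy is unavoidable.

## A Proof of Theorem 1

Put $\sigma=\delta_{y_{n+1}}-\mu_n$ and $\eta=1/(n+1)$, so that $\mu_{n+1}=\mu_n+\eta\sigma$ and $\|\sigma\|\le2$. For a functional $\Theta$, let $\theta(t)=\Theta(\mu_n+t\sigma)$. Then

$$\Delta_n\Theta=\theta(\eta)-\theta(0)-\eta\theta'(\eta)=-\int_0^\eta t\,\theta''(t)\,dt.$$

For $\Theta=\Phi$, we have $\theta''(0)=2H^{y_{n+1}}(\mu_n)$ and $|\theta'''|\le8M$. Hence

$$|\Delta_n\Phi+\eta^2H^{y_{n+1}}(\mu_n)|\le\tfrac83M\eta^3.$$

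For $\Theta=H^u$, the product rule gives $|\theta''|\le\frac12(16+32+8)M=28M$, so $|\Delta_nH^u|\le14M\eta^2$. Also $|H^u|\le2M$ and $0\le\frac1{n(n+1)}-\eta^2\le n^{-3}$. Together these give

$$|\xi_n|\le19M/n^3.$$

Since $p_n\ge2m/(3n^3)$, we obtain $|\widehat\Phi-\Phi(\mu_m)|\le(2+28.5)M/m$.

For the mean, note that the $n+1$ empirical measures obtained by deleting one point average to $\mu_{n+1}$. By exchangeability, the derivative term in $\Delta_n$ therefore has mean zero, also conditionally on $u$. Moreover $\mathbb EH^{y_{n+1}}(\mu_n)=\mathbb EH^u(\mu_n)$. It follows that

$$\mathbb E\xi_n=d_{n+1}-d_n,\qquad d_n=\mathbb E\big[\Phi(\mu_n)-H^u(\mu_n)/n\big].$$

The series converges absolutely, so $\mathbb E\widehat\Phi=\lim d_n$. This limit is $\Phi(\mu)$ by Lemma 1(a). Finally, the estimator uses $N+2$ samples, and $\mathbb EN=2m$. $\square$

## B Main proof of Theorem 2

Write "poly" for a quantity at most $C(\beta\kappa)^C$, and set

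$$B=40\beta^2\kappa,\qquad\delta=10^{-5}/(\beta B).$$

Call a function *estimable* if it has an unbiased estimator whose absolute value and expected cost are poly, uniformly in its arguments. Each invocation uses fresh randomness. We apply the following rules a fixed number of times.

- **(E1)** Sums and products of estimable functions are estimable. So are their averages over distributions that can be sampled at poly cost.
- **(E2)** Suppose $g$ is estimable with estimates in $[-b,b]$, and $f$ and its first four derivatives are poly-bounded there. Then $f(g)$ is estimable. To see this, apply Theorem 1 to $\Phi(\mu)=f(\int y\,\mu(dy))$, with $\mu$ the law of the estimator.
- **(E3)** Suppose $g$ is estimable and $|g|\le\theta$, where $1/\text{poly}\le\theta\le1$. Then $g$ has an unbiased estimator of poly cost bounded by $3\theta$. Indeed, fix a smooth compactly supported $\chi$ with $|\chi|\le2$ and $\chi(t)=t$ on $[-1,1]$. Apply (E2) to $f(t)=\theta\chi(t/\theta)$, taking $m\ge31M/\theta$ in Theorem 1.

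**The ingredients.** Lemma 2 provides a distribution $q\propto e^\varphi\pi_0$ that can be sampled at poly cost. The function $\varphi$ is estimable, and $w=d\pi/dq-1$ satisfies $\|w\|_\infty\le\delta/16$.

Write $P=P_q$ and $L=I+\beta K_q$, and take all kernels with respect to $q$. Lemma 3 provides an operator $R$ with kernel $r=\mathbb E\hat r$, where $|\hat r|\le B$. The operator $A=I-(I+R)L$ has an estimable kernel with $|a|\le2^{-11}$.

**The equation.** For $\|v\|_\infty\le\delta$, let $q^v_t$ be the probability measure proportional to $(1+tv)q$. Define

$$\mathcal N(v)(x)=v(x)-\log(1+v(x))-\beta\int_0^1(1-t)\,\Psi_2(q^v_t;x)[vq,vq]\,dt.$$

The equilibrium equation says that $\log(1+w)=-\beta\Psi(\pi;\cdot)-\varphi+\text{const}$. Since $\int w\,dq=0$, we have $q^w_t=q+t(\pi-q)$. Expanding $\Psi(\pi;\cdot)$ around $q$ and applying $P$ gives

$$Lw=P\big(b+\mathcal N(w)\big),\qquad b=-\varphi-\beta\Psi(q;\cdot).$$

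Multiplying by $I+R$ yields (6) with $s=(I+R)Pb$. Denote the right-hand side of (6) by $\Gamma(w)$.

On the ball $\|v\|_\infty\le\delta$, we have $\|q^v_t-q^{v'}_t\|\le3\|v-v'\|_\infty$. The Lipschitz constant of $\mathcal N$ is thus at most $2\delta+\beta(\delta+\frac32\delta^2)\le4\beta\delta$. Since $\|(I+R)P\|\le4B$, that of $\Gamma$ is at most $2^{-11}+16\beta B\delta<1$. This has two consequences:

- $w$ is the only fixed point of $\Gamma$ in the ball;
- $\|s\|_\infty=\|\Gamma(0)\|_\infty\le2\|w\|_\infty\le\delta/8$.

The function $s$ is estimable by Theorem 1 and (E1). By (E3), we may take $|\hat s|\le3\delta/8$ and $|\hat a|\le3\cdot2^{-11}$.

**The nonlinear term.** Draw $j\ge2$ with probability $2^{1-j}$, a uniform $t\in[0,1]$, and $y,y'\sim q$. With independent recursive calls, set

$$\widehat{\mathcal N}(x)=\frac{2^{j-1}}{j}\prod_{i=1}^j\big(-W_i(x)\big)-\beta(1-t)\,W(y)\,W(y')\,\widehat\Psi_2.$$

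Here $\widehat\Psi_2$ is the estimator (5), with $m=M=1$, for the functional $\Psi_2(\cdot\,;x,y,y')$. Each of its input samples is generated by rejection: propose $z\sim q$, and accept if a fresh uniform number is at most $(1+tW(z))/2$. This completes the definition of (7).

**Boundedness.** Suppose all recursive calls return values in $[-\delta,\delta]$. Since $|\widehat\Psi_2|\le32$, we get $|\widehat{\mathcal N}|\le\delta^2+32\beta\delta^2\le33\beta\delta^2$. Hence

$$|W|\le\tfrac38\delta+128\big(3\cdot2^{-11}\delta+132\beta B\delta^2\big)<\delta.$$

By induction on the height of its recursion tree, every call that returns is bounded by $\delta$.

**Termination and cost.** A rejection loop accepts whenever its uniform number is at most $1/4$. Its length is thus bounded by a geometric variable of mean 4 that depends only on those numbers. As $\widehat\Psi_2$ needs four samples on average, $\widehat{\mathcal N}$ makes at most $3+2+16=21$ calls on average.

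The bracket in (7) contains three values of $\widehat{\mathcal N}$ and one further call. The recursion is therefore dominated by a Galton–Watson tree with mean offspring at most $64/128=1/2$. That tree is almost surely finite and has expected size at most 2. Each call has poly expected cost apart from its children, so $W$ has poly expected cost.

**Exactness.** Put $v(x)=\mathbb EW(x)$, so that $\|v\|_\infty\le\delta$. The rejection loops produce independent samples from $q^v_t$. By Theorem 1 and the power series of $v-\log(1+v)$, we have $\mathbb E\widehat{\mathcal N}=\mathcal N(v)$. Taking expectations in (7) gives $v=\Gamma(v)$, and hence $v=w$.

The last stage therefore accepts with overall probability $1/2$, and the accepted point has law $(1+w)q=\pi$. Wald's identity bounds the total expected cost. $\square$

## C Lemmas used in the proofs

**Lemma 1.** *Let $\mu_n$ be the empirical measure of $n$ independent draws from $\mu$.*

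*(a) If $\Phi$ has two derivatives bounded by $M$, then $|\mathbb E\Phi(\mu_n)-\Phi(\mu)|\le M/n$.*

*(b) For a smooth field, $n\ge\beta^2$ and every $x$,*

$$\mathbb E|\lambda_{\mu_n}(x)-\lambda_\mu(x)|\le8\beta/\sqrt n,\qquad\mathbb E\|G_{\mu_n}-G_\mu\|\le16\beta/\sqrt n.$$

*Proof.* (a) Let $\nu_t=\mu+t(\mu_n-\mu)$, and let $u\sim\mu$ be independent. By (2) and symmetry, the bias equals

$$\int_0^1\mathbb E\big[\Phi_1(\nu_t;y_1)-\Phi_1(\nu_t;u)\big]\,dt.$$

Swap $u$ and $y_1$ in the second term. This moves $\nu_t$ by at most $2t/n$, so the integrand is at most $2Mt/n$ in absolute value.

(b) Let $U=\beta\Psi(\mu;\cdot)-\beta\Psi(\mu_n;\cdot)$. Changing one sample changes $U(x)$ by at most $2\beta/n$. Part (a) and the bounded differences inequality give

$$\mathbb E|U(x)|\le2\beta/\sqrt n,\qquad\log\mathbb Ee^{U(x)}\le\beta/n+\beta^2/(2n)\le2\beta/\sqrt n.$$

Put $Y=\log\int e^U\,dG_\mu$. By Jensen's inequality, $\mathbb EY\le2\beta/\sqrt n$ and $Y\ge-\int|U|\,dG_\mu$. So $\mathbb E|Y|\le6\beta/\sqrt n$. The first claim follows from $\lambda_{\mu_n}-\lambda_\mu=U-Y$. The second follows from $\|G_{\mu_n}-G_\mu\|=2\int(1-e^{U-Y})_+\,dG_\mu$. $\square$

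**Lemma 2.** *Under the assumptions of Theorem 2, there is a distribution $q\propto e^\varphi\pi_0$ that can be sampled at poly cost, with $\varphi$ estimable and $\|d\pi/dq-1\|_\infty\le\delta/16$.*

*Proof.* Put $\tau=c/(\beta^5\kappa)$, and let $\hat\nu$ be the empirical measure of $\lceil\tau^{-2}\rceil$ draws from $\nu$. Define

$$\bar\lambda(x)=\mathbb E\lambda_{\hat\nu}(x),\qquad D=D(\hat\nu,x)=\lambda_{\hat\nu}(x)-\bar\lambda(x).$$

We have $|\lambda_\nu-\lambda_\pi|\le2\beta\tau$. Lemma 1(b) then gives, for each fixed $x$,

$$|\bar\lambda(x)-\lambda_\pi(x)|\le10\beta\tau,\qquad\mathbb E|D|\le20\beta\tau.\tag{8}$$

To estimate $D$ given $(\hat\nu,x)$, draw a fresh copy $\hat\nu'$ and a uniform $t\in[0,1]$. Put $\nu_t=\hat\nu'+t(\hat\nu-\hat\nu')$, draw $y\sim G_{\nu_t}$, and return

$$\beta\big(\Psi_1(\nu_t;y)-\Psi_1(\nu_t;x)\big)[\hat\nu-\hat\nu'].$$

This is bounded by $4\beta$. Its mean over $y$ is $\frac d{dt}\lambda_{\nu_t}(x)$, so its overall mean is $D$. Randomized rounding turns it into a sign of mean $D/(4\beta)$.

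Fix an odd $n\in[\beta^2+4,\beta^2+6]$. To sample from $q$, draw $\hat\nu$ and then $x\sim G_{\hat\nu}$. Generate $n$ such signs, and accept $x$ if their sum $S_n$ is negative. Otherwise start again.

Given $(\hat\nu,x)$, the acceptance probability is a known polynomial $\alpha(D)$ with $\alpha(0)=1/2$. Put $f(D)=e^D\alpha(D)$. In one round, the accepted point has subprobability density

$$e^{\bar\lambda(x)}\omega(x),\qquad\omega(x)=\mathbb Ef\big(D(\hat\nu,x)\big),$$

with respect to $\pi_0$.

We next bound the derivatives of $f$. For $0\le j\le4$, the derivative formula for Bernstein polynomials gives

$$|\alpha^{(j)}(D)|\le\big(n/(4\beta)\big)^j\,\mathbb P(S_{n-j}<j).$$

Hoeffding's lemma with parameter $\theta=4\beta/(n-j)\le4$ gives

$$\mathbb P(S_{n-j}<j)\le\exp\Big(\theta j-D+\frac{8\beta^2}{n-j}\Big)\le Ce^{-D}.$$

Thus $|f^{(j)}|\le C\beta^j$ on $[-4\beta,4\beta]$.

By (8), $|\omega-\frac12|\le C\beta^2\tau$. Hence $2e^{\bar\lambda}\omega=e^{\lambda_\pi}(1+O(\beta^2\tau))$ uniformly in $x$. For small enough $c$, each round accepts with probability at least $1/4$, and $\|d\pi/dq-1\|_\infty\le\delta/16$.

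Finally, take $\varphi=-\beta\,\mathbb E\Psi(\hat\nu;\cdot)+\log\omega$. The function $\omega$ is estimable by (E2) and (E1). So is $\log\omega$, by (E2) applied to a smooth compactly supported function that agrees with the logarithm on $[1/4,1]$. $\square$

**Lemma 3.** *For this $q$, there is an estimator $\hat r(x,y)\in[-B,B]$ of poly cost with the following property. If $R$ has kernel $r=\mathbb E\hat r$, then $I-(I+R)L$ has an estimable kernel bounded by $2^{-11}$.*

*Proof.* The kernel of $K_\mu$ is $\Psi_1(\mu;\cdot,\cdot)$ centred in both variables, so it is bounded by 4. If $u+\beta K_\pi u=f$, regularity gives

$$\|u\|_\infty\le\|f\|_\infty+4\beta\|u\|_{L^2(\pi)}\le5\beta\kappa\|f\|_\infty.$$

On bounded functions, $\|K_q-K_\pi\|\le12\|q-\pi\|\le\delta$. A Neumann series then shows that $\|L^{-1}\|\le10\beta\kappa$ in the supremum norm.

Let $k$ be the kernel of $K_q$. The operator $L^{-1}-I$ has kernel $r^*(\cdot,y)=-\beta L^{-1}k(\cdot,y)$, so $|r^*|\le B$. With $\circ$ denoting composition of kernels,

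$$r^*+\beta k+\beta\,k\circ r^*=0=r^*+\beta k+\beta\,r^*\circ k.\tag{9}$$

By Theorem 1, $k$ is estimable with an estimator bounded by 128.

Given $x,y$, set $z_1=x$ and $z_2=y$, and draw $z_3,\dots,z_n\sim q$. Let $n\mathbf K_{ij}$ be the average of $n$ estimates of $k(z_i,z_j)$, and put $\mathbf L=I+\beta\mathbf K$. Define $\hat r(x,y)$ as $n(\mathbf L^{-1})_{12}$ clipped to $[-B,B]$, or zero if $\mathbf L$ is singular.

For the analysis, put $\mathbf R_{ij}=r^*(z_i,z_j)/n$ and $\mathbf S=\mathbf L(I+\mathbf R)-I$. The entry $n\mathbf S_{ij}$ is the left-hand side of (9), with $k$ replaced by its estimates and the integral replaced by an average over the $z_l$. Given $z_i,z_j$, all but at most four of these points are independent with law $q$. Therefore

$$\mathbb E(n\mathbf S_{ij})^2\le C\beta^2B^2/n.$$

In particular, the Frobenius norm of $\mathbf S$ is at most $1/2$ except with probability $C\beta^2B^2/n$. When it is, $\|\mathbf L^{-1}\|\le4B$ and

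$$\mathbf L^{-1}-I-\mathbf R=-\mathbf S+\beta\mathbf K\mathbf L^{-1}\mathbf S.$$

The first row of $\mathbf K$ has Euclidean norm at most $128/\sqrt n$. The second column of $\mathbf S$ has expected norm at most $C\beta B/n$. Taking the $(1,2)$ entry, and adding the contribution of the exceptional event, gives

$$|r-r^*|\le C\beta^2B^3/\sqrt n.$$

The kernel of $I-(I+R)L$ is $a=-(r+\beta k+\beta\,r\circ k)$, which is estimable by (E1). By (9), $|a|\le5\beta\sup|r-r^*|$. A polynomial $n$ makes this at most $2^{-11}$. $\square$

## D Proofs of the corollaries

**Corollary 1.** Differentiating the monotonicity condition gives

$$\iint\Psi_1(\mu;x,y)\,\sigma(dx)\,\sigma(dy)\ge0\qquad\text{for }\sigma=\nu-\mu.\tag{10}$$

At an equilibrium, take $\sigma$ proportional to $(P_\pi f)\pi$ with $f$ bounded. This shows $\langle f,K_\pi f\rangle\ge0$, which extends to $L^2(\pi)$ by density. By the Lax–Milgram theorem, the equilibrium is 1-regular.

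For measures with bounded density relative to $\pi_0$, let $V(\mu)=\mathrm{KL}(\mu\|G_\mu)$. Given $\mu,\mu'$, put $\rho=(\mu+\mu')/2$. Add the inequality $V(\mu)\ge\mathrm{KL}(\mu\|G_\mu)-\mathrm{KL}(\rho\|G_\mu)$ to its counterpart for $\mu'$. Monotonicity and Pinsker's inequality give

$$V(\mu)+V(\mu')\ge\mathrm{KL}(\mu\|\rho)+\mathrm{KL}(\mu'\|\rho)\ge\tfrac14\|\mu-\mu'\|^2.\tag{11}$$

Start from $\mu=G_{\delta_{x_0}}$ for any point $x_0$, so that $V(\mu)\le4\beta$. Iterate

$$\mu^+=(1-\eta)\mu+\eta\,G_{\hat\mu},\tag{12}$$

where $\hat\mu$ is the empirical measure of $m\ge\beta^2$ draws from $\mu$. Each iterate is an explicit mixture of Gibbs distributions, so one Gibbs call samples it.

Write $V=\mathrm{KL}(\cdot\|\pi_0)+U$, where $U(\mu)=\beta\int\Psi(\mu;\cdot)\,d\mu+\log Z_\mu$. The first term is convex, and the second has second derivative at most $C\beta^2$ along segments. With $g=G_\mu$ and $\hat g=G_{\hat\mu}$, this gives

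$$V(\mu^+)\le(1-\eta)V(\mu)+\eta\,\mathrm{KL}(\hat g\|g)+\eta\beta\iint\Psi_1(\mu;x,y)\,(\mu-g)(dx)\,(\hat g-\mu)(dy)+C\beta^2\eta^2.$$

By (10), the double integral is at most $2\|\hat g-g\|$. Bounding the divergence by its symmetrization gives

$$\mathrm{KL}(\hat g\|g)\le\beta\,\|\Psi(\hat\mu;\cdot)-\Psi(\mu;\cdot)\|_\infty\,\|\hat g-g\|\le2\beta\|\hat g-g\|.\tag{13}$$

Take $\eta=m^{-1/2}$ and apply Lemma 1(b). After $m$ steps, $\mathbb EV\le C\beta^2/\sqrt m$.

In particular $\inf V=0$. By (11), a minimizing sequence is Cauchy. Its limit is an equilibrium, because $\|\mu-G_\mu\|\le\sqrt{2V(\mu)}$ and $G$ is continuous. Inequality (11) also gives uniqueness, and $\|\mu-\pi\|\le2\sqrt{V(\mu)}$.

A draw from the last iterate thus has a law $\nu$ with $\|\nu-\pi\|\le C\beta m^{-1/4}$. Choose $m$ polynomial in $\beta$, use an independent run for each draw, and apply Theorem 2. $\square$

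**Corollary 2.** We treat the examples as particles too. Work on pairs $(x,z)$, with reference measure $\pi_0\otimes\mathcal D$ and inverse temperature $7\beta$. For a measure $\bar\mu$ with marginals $\mu$ and $\rho$, define

$$\bar\Psi\big(\bar\mu;(x,z)\big)=\frac17\int\ell'_{z'}\Big(\int h_{z'}\,d\mu\Big)\,h_{z'}(x)\,\rho(dz').$$

Its $j$-th derivative is a sum of $j+1$ terms, each bounded by $1/7$, so this field is smooth. It does not depend on $z$. A Gibbs call therefore consists of a Gibbs call for a finite weighted training set, together with one fresh example.

On measures of the form $\mu\otimes\mathcal D$, the field $7\bar\Psi$ equals the monotone population field $\Psi$. Hence $\pi\otimes\mathcal D$ is an equilibrium. All Gibbs distributions and all iterates of (12) have this form, so the analysis of the rough sampler applies unchanged.

The linearization $\bar K$ at $\pi\otimes\mathcal D$ maps into functions of $x$ alone. On such functions, $7\bar K=K_\pi$. Consequently

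$$(I+7\beta\bar K)^{-1}=I-(I+\beta K_\pi)^{-1}\,7\beta\bar K,$$

which has norm at most $1+28\beta$. Apply Theorem 2 and return the first coordinate. $\square$

## E Proofs of Theorems 3 and 4

**The hard instances.** Take $\mathcal X=\{0,1\}$ and $\beta=1$. Use one training example, with $h(x)=x$ and $\ell'(p)=(p-\frac12)_+^k/k!$, where $k\in\{1,7\}$. Let $\pi_0(1)$ have unknown logit $\theta\in[-1,1]$. The equilibrium probability $p(\theta)=\pi(1)$ solves

$$\operatorname{logit}p+(p-\tfrac12)_+^k/k!=\theta.$$

For $\theta\le0$, it is the logistic function. For small $\theta>0$, it differs from that function by $-c_k\theta^k+O(\theta^{k+1})$, where $c_k>0$. So for any fixed $j>k$, its $j$-th finite difference on the points $-(j-1)t,\dots,0,t$ equals

$$-c_kt^k+O(t^{k+1}).\tag{14}$$

Evaluations reveal nothing about $\theta$. A Gibbs call returns a bit with logit $\theta+b$, where $b$ is determined by the past. Let $u(\theta)$ be the probability that the algorithm outputs 1, so that $|u-p|\le\varepsilon$. Let $\Lambda_\theta$ be the likelihood of a transcript.

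**Theorem 3.** Take $k=7$, and pad the algorithm to exactly $n$ calls. The first derivative of $\log\Lambda_\theta$ is a martingale with $n$ bounded increments. Each of its fixed $L^r$ norms is thus $O(\sqrt n)$. The derivative of order $i\ge2$ is $O(n)$, and hence $O(n^{i/2})$. Faà di Bruno's formula gives

$$|u^{(56)}(\theta)|\le\mathbb E_\theta\big|\Lambda_\theta^{(56)}/\Lambda_\theta\big|\le Cn^{28}.$$

Comparing with (14) for $j=56$ yields $c_7t^7/2\le Cn^{28}t^{56}+2^{56}\varepsilon$. Let $t$ be a large constant times $\varepsilon^{1/7}$. Then $n\ge ct^{-7/4}$, which is of order $\varepsilon^{-1/4}$. $\square$

**Theorem 4, lower bound.** Take $k=1$. For a transcript with $n$ calls, $(\log\Lambda_\theta)''\ge-n/4$. Hence

$$\Lambda_t+\Lambda_{-t}\ge2\sqrt{\Lambda_t\Lambda_{-t}}\ge2\Lambda_0e^{-nt^2/8}\ge\Lambda_0(2-nt^2/4).$$

Sum over the transcripts with output 1, and average over the algorithm's own randomness. If $T$ is the expected number of calls at $\theta=0$, we get

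$$u(t)+u(-t)-2u(0)\ge-Tt^2/4.$$

By (14), $Tt^2/4\ge c_1t/2-4\varepsilon$. Taking $t=16\varepsilon/c_1$ proves $T\ge c/\varepsilon$.

**Theorem 4, upper bound.** For these networks,

$$\|\Psi(\mu;\cdot)-\Psi(\nu;\cdot)\|_\infty\le\mathbb E_z\Big|\int h_z\,d(\mu-\nu)\Big|\le\|\mu-\nu\|.$$

If $\nu$ is the empirical measure of $m$ draws from $\mu$, the middle term has mean at most $m^{-1/2}$ and bounded differences $2/m$. It is therefore at most $\zeta$ with probability $1-\gamma$ once $m\ge C\zeta^{-2}\log(2/\gamma)$.

Run (12) with $\eta=1/(1+\beta)$, and suppose this bound holds at every step. In the norm $\|\cdot\|$, the functional $F$ is 1-smooth and the relative entropy is 1-strongly convex. For this $\eta$ the two quadratic terms cancel, leaving

$$J(\mu^+)\le J(\mu)+\eta\big[\mathrm{KL}(\hat g\|g)-\mathrm{KL}(\mu\|g)\big].$$

By (13) and Pinsker's inequality, $\mathrm{KL}(\hat g\|g)\le2\beta^2\zeta^2$. Convexity of $F$ gives the entropy sandwich (Nitanda et al., 2022; Chizat, 2022):

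$$\mathrm{KL}(\mu\|\pi)\le J(\mu)-J(\pi)\le\mathrm{KL}(\mu\|G_\mu).$$

After $C\beta\log(2/\zeta)$ steps, the gap $J(\mu)-J(\pi)$ is thus at most $3\beta^2\zeta^2$. It follows that $\|\Psi(\hat\mu;\cdot)-\Psi(\pi;\cdot)\|_\infty\le4\beta\zeta$. Taking $\zeta=2^{-j}/(4\beta^2)$ produces an energy $\psi_j=\beta\Psi(\hat\mu;\cdot)$ within $2^{-j}$ of $\psi=\beta\Psi(\pi;\cdot)$. Its cost is $C\beta^C4^j$ up to logarithms.

Compute $\psi_0$, propose $x$ from its Gibbs distribution, and draw $Y\sim\operatorname{Exp}(1)$. The ideal rule accepts when $Y>1+\psi(x)-\psi_0(x)$. It samples $\pi$ exactly, and accepts with probability at least $e^{-2}$.

To implement this rule, compute $\psi_1,\psi_2,\dots$ in turn. Stop when $Y$ is more than $2^{-j}$ away from $1+\psi_j(x)-\psi_0(x)$, at which point the ideal decision is known. Level $j$ leaves the decision unresolved with probability at most $2^{2-j}$.

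Stop in any case at a level $j_*$ with $2^{j_*}$ a large constant times $1/\varepsilon$. Allow $C\log(1/\varepsilon)$ proposals, and choose $\gamma$ so that all concentration bounds hold except with probability $\varepsilon^2$. The output agrees with the ideal one except with probability $\varepsilon$. Up to logarithms, the expected cost is

$$C\beta^C\Big(\sum_{j\le j_*}2^{-j}4^j+\varepsilon^24^{j_*}\Big)\le C\beta^C/\varepsilon.\qquad\square$$
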